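# When One Cause Explains Every Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Does compressing a simulator into one cause force us to forget anything? Targeted Causal Reduction (TCR) explains a target by a few scalar causes on which interventions act as shifts, and scores the explanation by a Kullback–Leibler consistency loss. We determine when this loss can be driven to zero for all targets once the maps and the high-level mechanism are unrestricted. Under mild regularity there are exactly two cases. Either a single cause is almost consistent for all targets at once, or some target has a positive loss floor that no number of causes removes. A condition on finite sets of interventions, the existence of symmetric extensions of every order, separates the two. For fully intervened conditionally Gaussian models, the condition holds exactly when the noise is additive. For a particle in equilibrium under a constant force, it holds exactly when the mean response is an operator monotone function of the force. It always holds for two interventions and is undecidable for three.

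## 1 INTRODUCTION

Kekić et al. (2024) proposed TCR to extract short causal explanations from large simulations. A map $\tau$ sends the simulated variables to a few causes of a target $Y$. A second map $\omega$ sends each low-level intervention to a shift of those causes. Both are learned by minimizing a consistency loss. The original theory treats linear maps, and Kekić et al. (2025) allow nonlinear maps while keeping a linear Gaussian high-level model.

As these classes grow, it matters what a small loss still certifies. For deterministic neural networks, Sutter et al. (2025) showed that causal abstraction with unrestricted maps is vacuous. TCR has a constraint that survives the removal of all parametric restrictions: interventions must act on the causes by translation. We ask how much this constraint excludes.

Consider independent standard Gaussians $U_1,U_2$, shifts $i_1,i_2$ drawn from a Gaussian prior, and
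$$X_1:=U_1+i_1,\qquad X_2:=f(X_1)+\sigma(X_1)U_2+i_2,\qquad \sigma\ge 1 .$$
If $\sigma$ is constant, then for any $f$ one real number can store both noise terms to high precision, in such a way that interventions approximately translate it. This single cause explains every target with arbitrarily small loss. One might expect a cleverer code to do the same for nonconstant $\sigma$. We prove that none does, even with arbitrarily many causes.

The reason is that translations can be composed and commute. A high-level model therefore contains the outcomes of combined interventions, and the low-level likelihood ratios may be incompatible with any such outcomes. Our main result, Theorem 3.6, shows that this is the only obstruction. We then solve the resulting criterion for two classes of simulators (Theorems 3.8 and 3.9) and show that no algorithm solves it in general (Theorem 3.10). Appendix A discusses related work, and Appendix C contains the proofs.

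## 2 BACKGROUND

**Notation.** We write $\mu_g$ for the translate of a law $\mu$ by $g$, $\tau_\#P$ for a push-forward, and $RP$ for the image of $P$ under a Markov kernel $R$. Total variation is $\mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|$, and $I$ denotes mutual information.

### 2.1 Targeted causal reduction

Let $X\in\mathbb R^N$ collect the low-level variables that a reduction may read. Under intervention $i$ it has law $P_i$. Interventions follow a prior $\rho$ with support $\Theta\subset\mathbb R^d$. A *target* is a real variable $Y$ generated from $X$ by a kernel that does not depend on $i$. As in the identifiability result of Kekić et al. (2024), the target is not intervened on and does not feed back into $X$.

A *reduction with $n$ causes* consists of measurable maps $\tau:\mathbb R^N\to\mathbb R^n$ and $\omega:\Theta\to\mathbb R^n$, a law $\mu$ for the causes $Z$, and a mechanism $Q(dy\mid z)$. Its consistency loss is
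$$\mathcal L_{\rm cons}=\int \mathrm{KL}\Big(P_i^{(\tau(X),Y)}\,\Big\|\,\mu_{\omega(i)}\otimes Q\Big)\,\rho(di).$$
We omit the requirement that the maps be onto, which the loss does not detect. TCR also asks for independent causes built from disjoint groups of variables. Our upper bounds use $n=1$, where these conditions are void, and our lower bounds hold without them.

### 2.2 Statistical experiments

An *experiment* is a family $\mathcal E=(P_a)_{a\in F}$ of laws on a standard Borel space, with $F$ finite. The *Le Cam distance* between $(P_a)$ and $(P'_a)$ is the infimum of the $\varepsilon$ for which there are kernels $R,R'$ with
$$\mathrm{TV}(RP_a,P'_a)\le\varepsilon,\qquad \mathrm{TV}(R'P'_a,P_a)\le\varepsilon\qquad\text{for all }a\in F.$$
Experiments at distance zero are *equivalent*. A *location experiment* has the form $(\mu_{g(a)})_{a\in F}$, for a law $\mu$ on some $\mathbb R^n$ and an arbitrary map $g:F\to\mathbb R^n$.

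## 3 THEORETICAL ANALYSIS

**Definition 3.1.** The low-level model *collapses* if for every $\varepsilon>0$ there is a one-cause triple $(\tau,\omega,\mu)$ such that every target has a mechanism $Q$ with $\mathcal L_{\rm cons}\le\varepsilon$.

It is *obstructed* if there are a finitely valued target $Y=h(X)$ and a constant $c>0$ such that every reduction, with any number of causes, has $\mathcal L_{\rm cons}\ge c$.

In a collapse, the cause is chosen before the target.

### 3.1 Additive noise

**Proposition 3.2.** *Let $X_j:=f_j(\mathbf{Pa}_j)+U_j+i_j$, $j=1,\dots,N$, be an acyclic model. Assume that the law of $U$ has finite KL divergence from a product of Cauchy laws. Then the model collapses under every prior. One may take*
$$\tau(x)=\sum_j c_j\Big\lfloor \frac{x_j-f_j(\mathbf{pa}_j)}{\delta}\Big\rfloor,\qquad \omega(i)=\sum_j c_j\Big\lfloor\frac{i_j}{\delta}\Big\rfloor ,$$
*with $\delta$ small and $c_1,\dots,c_N$ linearly independent over $\mathbb Q$.*

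The assumption holds for every bounded density with $\mathbb E\log(1+|U|)<\infty$. The components of $U$ may be dependent.

### 3.2 A criterion for collapse

**Assumption 3.3.** The laws $P_i$, $i\in\Theta$, are atomless and mutually absolutely continuous. Moreover, $\mathrm{KL}(P_i\|P_a)\to0$ as $a\to i$ in $\Theta$, and $\int\mathrm{KL}(P_i\|P_{a_0})\,\rho(di)<\infty$ for some $a_0\in\Theta$.

For finite $F$, let $S_k=\{m\in\mathbb N^F:\sum_a m_a=k\}$ be the set of multisets of $k$ interventions. Let $e_a$ be the unit vectors.

**Definition 3.4 (Symmetric extension).** A *symmetric extension of order $k$* of $\mathcal E=(P_a)_{a\in F}$ is an experiment $(M_m)_{m\in S_k}$ such that $(M_{m+e_a})_{a\in F}$ is equivalent to $\mathcal E$ for every $m\in S_{k-1}$.

An extension describes a fictitious system that receives $k$ interventions and ignores their order. Whichever $k-1$ of them are held fixed, its response to the last one is statistically equivalent to that of the original system.

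**Definition 3.5.** An experiment is *extendable* if it has a symmetric extension of every order.

**Theorem 3.6 (Dichotomy).** *Under Assumption 3.3, the model collapses if $(P_a)_{a\in F}$ is extendable for every finite $F\subset\Theta$. Otherwise it is obstructed.*

The answer thus depends on the prior only through its support. Also, if each target separately can be explained arbitrarily well using many causes, then one cause explains all targets together.

**Example 3.7 (Coin).** Three coins with distinct biases $p_0,p_1,p_2\in(0,1)$ have no extension of order two. The log-densities $\varphi_{ab}$ of $M_{e_a+e_b}$ would form a symmetric matrix. At almost every sample point, each row would equal either $(\log p_b)_b$ or $(\log(1-p_b))_b$, up to a constant. Symmetry gives
$$(\varphi_{01}-\varphi_{02})+(\varphi_{12}-\varphi_{10})+(\varphi_{20}-\varphi_{21})=0.\tag{1}$$
Since the biases are distinct, (1) forces the same choice in all rows. The event that the first choice occurs would then have probability both $p_0$ and $p_1$ under $M_{e_0+e_1}$.

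### 3.3 State-dependent noise

Consider an acyclic model with independent exogenous variables and a nonempty set $\Omega$ of intervened nodes, which follow
$$X_j:=f_j(\mathbf{Pa}_j)+\sigma_j(\mathbf{Pa}_j)U_j+i_j,\qquad U_j\sim\mathcal N(0,1),\quad \sigma_j\ge\sigma_{\min}>0.\tag{2}$$
The other nodes have arbitrary mechanisms, which may be deterministic.

**Theorem 3.8.** *Let $\rho$ have a finite second moment, and let $\Theta$ contain a neighborhood of $0$ in $\mathbb R^\Omega$. Model (2) collapses if the joint law of $(\sigma_j(\mathbf{Pa}_j))_{j\in\Omega}$ is the same under all shifts. Otherwise it is obstructed.*

*If all nodes are intervened on, the model collapses if and only if every $\sigma_j$ is constant almost everywhere.*

### 3.4 Systems in equilibrium

Shifting the drift of a particle in a potential $V$ gives $dX=(i-V'(X))\,dt+\sqrt2\,dB$. Suppose the reduction reads only the equilibrium position, whose law is
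$$P_i(dx)=e^{\,ix-V(x)-\psi(i)}\,dx.\tag{3}$$
The mean response to the force is $\psi'(i)=\mathbb E_iX$. Recall that $g$ is *operator monotone* on an interval if $A\preceq B$ implies $g(A)\preceq g(B)$ for symmetric matrices of any size with spectra in that interval.

**Theorem 3.9.** *Let $\Theta$ be a nondegenerate compact interval in the interior of $\{\psi<\infty\}$. Model (3) collapses if $\psi'$ is operator monotone on the interior of $\Theta$. Otherwise it is obstructed, and the loss for the target $Y=X$ is bounded away from zero.*

*If $V(x)/|x|\to\infty$, the model collapses if and only if the $P_i$ are Gaussian.*

### 3.5 Two and three interventions

Given positive rational probability vectors $p_0,p_1,p_2$ of equal length, consider the confounded model
$$X_1:=U_1+i,\qquad X_2:=G(X_1-U_1,U_2),\qquad X_3:=U_3.\tag{4}$$
The shift $i$ is uniform on $\{0,1,2\}$. The $U_j$ are independent, $\mathbb P(U_1=u)=2^{-|u|}/3$ for $u\in\mathbb Z$, and $U_2,U_3$ are uniform on $[0,1]$. The function $G$ satisfies $G(a,U_2)\sim p_a$.

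**Theorem 3.10.** *Under Assumption 3.3, every model with two interventions collapses. No algorithm decides, given $(p_0,p_1,p_2)$, whether model (4) collapses.*

## 4 EXAMPLES

**Stochastic differential equations.** Take an Euler–Maruyama scheme with a deterministic initial state and a diagonal diffusion coefficient bounded away from zero. Apply independent Gaussian shifts to every coordinate at every step. By Theorem 3.8, the drift is irrelevant to collapse. The scheme collapses exactly when the noise level at each step does not depend on the simulated state.

**Double well.** Let $V(x)=x^4-4x^2$, the potential used by Kekić et al. (2024), now with the dynamics of Section 3.4. If $\tau$ reads the whole discretized trajectory, the model collapses by Proposition 3.2. If it reads only the equilibrium position, Theorem 3.9 shows that no number of shifted causes can explain that position with vanishing loss.

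**A V-shaped well.** For $V(x)=|x|$ we have $\psi'(i)=\frac{i}{1-i}+\frac{i}{1+i}$, which is operator monotone on $(-1,1)$. This equilibrium collapses, although the force changes the shape of its distribution.

## 5 DISCUSSION

For additive noise models, a small loss with unrestricted maps is no evidence that a target has a simple cause. The cause may just be a code for the whole simulation, so the explanatory content has to come from the restrictions on the maps and the high-level model. Outside the extendable class the difficulty is reversed. Shift interventions are then too rigid for some targets, and more causes or larger networks do not help.

**Limitations and future work.** Our loss floors are positive but not explicit. Except in Theorem 3.9, we show that some target has a floor, and we do not decide this for a prescribed target. Collapse concerns an infimum, which need not be attained. Our collapsing reductions use discontinuous maps and non-Gaussian causes, so they do not conflict with the uniqueness results for linear Gaussian high-level models. A natural next question is how the loss decays with the complexity of the maps.

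## A SUPPLEMENTAL RELATED WORK

Kekić et al. (2025) prove that exact nonlinear reductions of additive noise models are unique under a Fourier condition on the noise, and that they exist for a special family. They do not study the infimum of the loss over unrestricted high-level models. Proposition 3.2 is close in spirit to the vacuity theorem of Sutter et al. (2025), which concerns deterministic models and hard interventions. The later theorems show that vacuity can fail for TCR and identify when it does.

A one-parameter exponential family generated by a transformation group is of normal or gamma type (Lindley, 1958; Ferguson, 1962; Borges and Pfanzagl, 1965). Theorem 3.9 answers the corresponding question when the translations may follow any curve in any dimension and limits are allowed. The laws that appear are Thorin's extended generalized gamma convolutions, whose link to Pick functions is classical (Bondesson, 1992). Lou et al. (2024, 2025) construct kernels from specified location models to other models. Here kernels are needed in both directions and the location model is free.

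Several devices are borrowed. The average over $S_k$ in Appendix C.3 is the amenability argument familiar from invariant experiments (Torgersen, 1991). The name "symmetric extension" comes from an analogous hierarchy for entanglement (Doherty et al., 2004). Undecidable problems are known for colorings of periodic graphs (Burr, 1984) and for translation-invariant marginals (Wang and Navascués, 2018). Permuting colors to make local statistics independent of the coloring is the idea of Goldreich et al. (1991).

## B SUPPLEMENTAL BACKGROUND

We use the following published results. The *standard measure* of $(P_a)_{a\in F}$ is the law of $(dP_a/d\bar P)_a$ under the average $\bar P$ of the $P_a$.

**(F1)** For fixed finite $F$, two experiments are equivalent if and only if their standard measures agree. In that case kernels carry each exactly onto the other. The Le Cam distance metrizes weak convergence of standard measures, so the space of equivalence classes is compact (Le Cam, 1986; Torgersen, 1991).

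**(F2)** For each experiment and $\varepsilon>0$, there are a finitely valued $h$ and a kernel $R$ with $\mathrm{TV}(Rh_\#P_a,P_a)\le\varepsilon$ for all $a$. This is martingale convergence of the densities along finite partitions.

**(F3)** If the finitely many $P_a$ are atomless, every kernel into a finite set can be replaced by a measurable map with the same output law under each $P_a$ (Dvoretzky et al., 1951).

**(F4) Loewner's theorem** (Bhatia, 1997, Ch. V). For a real-analytic $g$ on an open interval $J$, the following are equivalent:

- $g$ is operator monotone.
- For all distinct $\theta_1,\dots,\theta_k\in J$, the matrix with entries $\frac{g(\theta_r)-g(\theta_s)}{\theta_r-\theta_s}$ and diagonal $g'(\theta_r)$ is positive semidefinite.
- $g$ continues analytically to the upper half-plane, with nonnegative imaginary part there.

For $J=(-1,1)$, these hold if and only if $g(t)=g(0)+\int\frac{t}{1-\lambda t}\,w(d\lambda)$ for a finite positive measure $w$ on $[-1,1]$.

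**(F5)** It is undecidable whether a finite set of Wang tiles can tile the plane (Berger, 1966).

## C PROOF OF MAIN TEXT RESULTS

### C.1 Proof of Proposition 3.2

The vector $W=(X_j-f_j(\mathbf{Pa}_j))_j=U+i$ is a bijective function of $X$. Let $p$ be the density of $U$ and $q_0$ the product Cauchy density. By the Donsker–Varadhan formula, some bounded Lipschitz $g$ satisfies
$$\mathbb E_pg-\log\mathbb E_{q_0}e^g\ge \mathrm{KL}(p\|q_0)-\varepsilon/2 .$$
The density $q\propto e^gq_0$ then has $\mathrm{KL}(p\|q)\le\varepsilon/2$. Also, $\log q$ is $L$-Lipschitz in the maximum norm for some $L$. Let $q_\delta$ be the average of $q$ over each cell of the grid $\delta\mathbb Z^N$.

Let $\mu$ be the law of $\sum_jc_j\lfloor W_j/\delta\rfloor$ when $W\sim q_\delta$. This sum determines the cell. The mechanism $Q$ draws $W$ uniformly from the cell, computes $X$, and draws $Y$ from $X$.

Under intervention $i$, both levels generate $(Z,Y)$ from $W$ by the same kernel. The density of $W$ is $p(\cdot-i)$ at the low level and $q_\delta(\cdot-\delta\lfloor i/\delta\rfloor)$ at the high level. Put $r=i-\delta\lfloor i/\delta\rfloor\in[0,\delta)^N$. Then $q_\delta(u+r)\ge e^{-2L\delta}q(u)$. By data processing, the divergence at every $i$ is at most
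$$\mathrm{KL}\big(p\,\|\,q_\delta(\cdot+r)\big)\le\varepsilon/2+2L\delta .\qquad\square$$

### C.2 Properties of extensions

**Lemma C.1.**

1. *Location experiments are extendable. So are experiments with $|F|=2$ and independent products of extendable experiments.*
2. *The experiments with an extension of order $k$ form a closed set in Le Cam distance.*
3. *If the $P_a$ are mutually absolutely continuous, so are the members $M_m$ of any extension. Let $\varphi(m)$ be their log-densities with respect to one of them. For $m\in S_{k-1}$ and $b\in F$, the law of $(\varphi(m+e_a)-\varphi(m+e_b))_a$ under $M_{m+e_b}$ is the law of $(\log dP_a/dP_b)_a$ under $P_b$.*

*Proof.* (1) For a location experiment, let $M_m$ be $\mu$ translated by $\sum_am_ag(a)$. For two laws, take $M_{(r,k-r)}=P_0^{\otimes r}\otimes P_1^{\otimes(k-r)}$, so that consecutive members differ in exactly one factor. For products, multiply the extensions.

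(2) Given a convergent sequence of experiments, apply (F1) with index set $S_k$ to extract a convergent subsequence of their extensions. Passing to a subfamily does not increase the distance. The limit is therefore an extension of the limiting experiment.

(3) Equivalent experiments have the same standard measure, and $S_k$ is connected by the steps $e_a-e_b$. $\square$

By part 3, any almost sure relation among the likelihood ratios of the $P_a$ holds almost everywhere for all the families $(M_{m+e_a})_a$ simultaneously.

### C.3 Proof of Theorem 3.6

By Pinsker's inequality, $i\mapsto P_i$ is continuous in total variation. Assumption 3.3 also gives $I(X;i)<\infty$.

**Obstruction.** Suppose $(P_a)_{a\in F}$ has no extension of some order. By Lemma C.1, there is $\varepsilon>0$ such that its distance to every location experiment, in every dimension, exceeds $3\varepsilon$. Choose $h$ and $R$ by (F2) and set $Y=h(X)$. The sets
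$$B_a=\{i\in\Theta:\mathrm{TV}(P_i,P_a)<\varepsilon\}$$
have positive prior mass. Put $c=2\varepsilon^2\min_a\rho(B_a)$.

Suppose a reduction has loss below $c$. Each $B_a$ then contains a point $i_a$ at which the divergence is below $2\varepsilon^2$. Let $g(a)=\omega(i_a)$. By Pinsker's inequality, the law of $(\tau(X),Y)$ under $P_a$ is within $2\varepsilon$ of $\mu_{g(a)}\otimes Q$. Extending $R$ arbitrarily outside the range of $h$, we obtain
$$\mathrm{TV}(\tau_\#P_a,\mu_{g(a)})\le2\varepsilon,\qquad \mathrm{TV}(RQ\mu_{g(a)},P_a)\le3\varepsilon .$$
This contradicts the choice of $\varepsilon$. The same floor holds for every target that determines $h(X)$.

**Construction of the cause.** Now suppose all finite subfamilies are extendable, and fix $\varepsilon>0$. For a dense sequence $a_0,a_1,\dots$ in $\Theta$, the function $\min_{r\le s}\mathrm{KL}(P_i\|P_{a_r})$ decreases to zero as $s\to\infty$. Dominated convergence gives a finite $F$ and a measurable choice $a(i)\in F$ with
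$$\int\mathrm{KL}(P_i\|P_{a(i)})\,\rho(di)\le\varepsilon.\tag{5}$$
Choose $k$ so large that
$$\gamma:=\frac{|S_{k-1}|}{|S_k|}=\frac{k}{k+|F|-1}\ge e^{-\varepsilon}.$$
Take an extension of order $k$. Quantize it by (F2), with error $\varepsilon$, into laws $M'_m$ on a finite subset of $\mathbb Z$. On $\mathbb Z^F\times\mathbb Z$, define
$$\mu=\frac1{|S_k|}\sum_{m\in S_k}\delta_{-m}\otimes M'_m,\qquad \nu_a=\frac1{|S_{k-1}|}\sum_{m\in S_{k-1}}\delta_{-m}\otimes M'_{m+e_a}.$$
Translate $\mu$ by $(e_a,0)$ and keep only the terms with $m_a\ge1$. This gives the inequality of measures
$$\mu_{(e_a,0)}\ge\gamma\,\nu_a.\tag{6}$$

Under $\nu_a$, the label $m$ is uniform regardless of $a$. Given the label, we see a quantization of an experiment equivalent to $(P_a)_{a\in F}$. Hence one kernel sends each $P_a$ exactly to $\nu_a$, and another kernel $R$ satisfies $\mathrm{TV}(R\nu_a,P_a)\le\varepsilon$ for all $a$. By (F3), there is a map $\tau$ with $\tau_\#P_a=\nu_a$ for all $a\in F$.

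Set $\omega(i)=(e_{a(i)},0)$. Finally, identify $\mathbb Z^F\times\mathbb Z$ with a subgroup of $\mathbb R$, by sending its basis to rationally independent numbers. Then $Z=\tau(X)$ is one real cause.

**Bounding the loss.** Given a target, let $Q$ be the conditional law of $Y$ given $Z$ when $i\sim\rho$. The chain rule gives the cause–mechanism decomposition of Kekić et al. (2024):
$$\mathcal L_{\rm cons}=\int\mathrm{KL}(\tau_\#P_i\|\mu_{\omega(i)})\,\rho(di)+I(Y;i\mid Z).$$
By (6), data processing and (5), the first term is at most $2\varepsilon$. The second is at most $I(X;i\mid Z)=I(X;i)-I(Z;i)$, which does not depend on the target.

Draw $X'$ from $R(\cdot\mid Z)$, so that $I(Z;i)\ge I(X';i)$. The total variation distance between the laws of $(i,X')$ and $(i,X)$ is at most
$$\varepsilon+2\int\mathrm{TV}(P_i,P_{a(i)})\,\rho(di)\le\varepsilon+\sqrt{2\varepsilon}.$$
Mutual information is lower semicontinuous, so $I(X;i)-I(Z;i)\to0$ as $\varepsilon\to0$. $\square$

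### C.4 Proof of Theorem 3.8

Put $\Lambda_j=\sigma_j(\mathbf{Pa}_j)^{-2}$ and $T_j=\Lambda_j\,(X_j-f_j(\mathbf{Pa}_j))$. Then
$$\log\frac{dP_i}{dP_0}=\sum_{j\in\Omega}\Big(i_jT_j-\tfrac12i_j^2\Lambda_j\Big).\tag{7}$$
Moreover $\mathrm{KL}(P_i\|P_a)\le|i-a|^2/(2\sigma_{\min}^2)$, so Assumption 3.3 holds. Fix an open cube in $\Theta$ containing $0$.

**Sufficiency.** Suppose the law of $\Lambda$ is constant for $i$ in the cube. By (7), almost surely
$$\mathbb E_0[e^{i\cdot T}\mid\Lambda]=\exp\Big(\tfrac12\sum_ji_j^2\Lambda_j\Big)$$
for all rational $i$ in the cube. Thus under $P_0$, the conditional law of $T$ given $\Lambda$ is $\mathcal N(0,\operatorname{diag}\Lambda)$.

Now apply (7) with an arbitrary $i\in\mathbb R^\Omega$. The law of $\Lambda$ is unchanged, and the conditional law of $(T_j/\Lambda_j)_j$ is $\mathcal N(i,(\operatorname{diag}\Lambda)^{-1})$. The sufficient statistic $((T_j/\Lambda_j)_j,\Lambda)$ therefore follows a location family with shift $(i,0)$. Every finite subfamily is extendable.

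For necessity we need a Liouville property. Let $F=\prod_{j\in\Omega}F_j$, where each $F_j\subset\mathbb R$ has five points. Let $\mathcal Q$ be the space of functions on $F$ spanned by $1$, $b_j$ and $b_j^2$ for $j\in\Omega$. Fix $o\in F$, and let $H=\{m\in\mathbb Z^F:\sum_am_a=0\}$.

**Lemma C.2.** *Let $\eta:H\to\mathbb R$ be bounded. If $b\mapsto\eta(m+e_b-e_o)$ lies in $\mathcal Q$ for every $m\in H$, then $\eta$ is constant.*

*Proof.* The vectors $e_b-e_o$, $b\ne o$, form a basis of $H$. The Fourier transform of $\eta$ is a distribution on the torus of vectors $z\in\mathbb C^F$ with $|z_b|=1$ and $z_o=1$. For every real $\beta\perp\mathcal Q$ we have $\sum_b\beta_b\,\eta(\cdot+e_b-e_o)=0$. The transform is therefore supported where $\sum_b\beta_bz_b=0$ for all such $\beta$, that is, on the complex span of $\mathcal Q$.

Along each axis-parallel line of $F$, such a $z$ is a complex polynomial of degree at most two. Then $|z|^2-1$ has degree at most four and five real zeros. It vanishes identically, so $z$ is constant along the line. Hence $z\equiv1$.

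A distribution supported at the identity is the transform of a polynomial, and a bounded polynomial on a lattice is constant. $\square$

**Necessity.** Suppose all finite subfamilies are extendable. Any two points $a,b$ of the cube lie in a grid $F$ as above, contained in the cube. Take an extension of order $k=s|F|+2$.

By (7) and Lemma C.1, for each $m\in S_{k-1}$ the function $v\mapsto\varphi(m+e_v)$ lies in $\mathcal Q$ almost everywhere. Let $\lambda_j(m)$ be its coefficient of $-v_j^2/2$. It has three properties:

- $0\le\lambda_j(m)\le\sigma_{\min}^{-2}$.
- Under $M_{m+e_v}$, the vector $\lambda(m)$ has the law of $\Lambda$ under $P_v$.
- $\lambda_j(m)=\sum_{u\in F}\alpha_{ju}\,\varphi(m+e_u)$ for fixed coefficients $\alpha_{ju}$, given by a second divided difference.

For $m\in S_{k-2}$, the third property gives
$$\lambda_j(m+e_v)=\sum_u\alpha_{ju}\,\varphi(m+e_u+e_v).$$
Each term on the right lies in $\mathcal Q$ as a function of $v$, so the left side does too.

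Let $m^*=(s,\dots,s)\in S_{k-2}$. At almost every sample point, $m\mapsto\lambda_j(m^*+e_o+m)$ satisfies the hypothesis of Lemma C.2 on a region of $H$. These regions exhaust $H$ as $s\to\infty$. It follows that
$$|\lambda_j(m^*+e_a)-\lambda_j(m^*+e_b)|\le\varepsilon_s\quad\text{almost everywhere},$$
for deterministic $\varepsilon_s\to0$. Otherwise, a pointwise convergent subsequence of these uniformly bounded functions would give a nonconstant function contradicting Lemma C.2.

Under the single law $M_{m^*+e_a+e_b}$, the vectors $\lambda(m^*+e_a)$ and $\lambda(m^*+e_b)$ have the laws of $\Lambda$ under $P_b$ and $P_a$, respectively. Letting $s\to\infty$ shows that these two laws agree. The sufficiency argument extends this from the cube to all shifts. Theorem 3.6 now gives the first claim.

**All nodes intervened on.** Suppose the law of $\Lambda$ is constant. Assume that some $\sigma_j$ is not almost everywhere constant, and take the first such $j$ in a topological order. The earlier nodes are a bijective function of the Gaussian vector $(\sigma_lU_l+i_l)_{l<j}$. The Gaussian location family is complete, so an event whose probability does not depend on $i$ has probability $0$ or $1$. Applied to the events $\{\sigma_j\le t\}$, this makes $\sigma_j$ constant almost everywhere, a contradiction. The converse is immediate. $\square$

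### C.5 Proof of Theorem 3.9

Assumption 3.3 holds because $\mathrm{KL}(P_i\|P_a)=\psi(a)-\psi(i)-(a-i)\psi'(i)$ is continuous on $\Theta^2$. Let $J$ be the interior of $\Theta$.

**Necessity.** Suppose all finite subfamilies are extendable. Fix $k\ge2$, distinct $\theta_1,\dots,\theta_k\in J$, and reals $c_1,\dots,c_k$. The monic polynomial
$$\pi_\varepsilon(t)=\Big(1-\varepsilon\sum_r\frac{c_r}{t-\theta_r}\Big)\prod_r(t-\theta_r)$$
is affine in $\varepsilon$. For small $\varepsilon$, its roots are simple, lie in $J$, and satisfy
$$\theta_r(\varepsilon)=\theta_r+\varepsilon c_r+\varepsilon^2c_r\sum_{s\ne r}\frac{c_s}{\theta_r-\theta_s}+O(\varepsilon^3).$$
For $\Psi(\varepsilon)=\sum_r\psi(\theta_r(\varepsilon))$, this gives
$$\Psi''(0)=\sum_r\psi''(\theta_r)c_r^2+\sum_{r\ne s}\frac{\psi'(\theta_r)-\psi'(\theta_s)}{\theta_r-\theta_s}c_rc_s.\tag{8}$$

Fix a small $\varepsilon$. Let $F$ be the set of all roots of $\pi_0,\pi_\varepsilon,\pi_{-\varepsilon}$, and let $m_0,m_+,m_-\in S_k$ be the three multisets of roots. Take an extension of order $k$. By (3) and Lemma C.1, at almost every sample point the function
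$$(a_1,\dots,a_k)\mapsto\varphi(e_{a_1}+\dots+e_{a_k})+\sum_r\psi(a_r)$$
on $F^k$ is affine in each argument. It is also symmetric, so it is a constant plus a linear combination of the elementary symmetric polynomials. In other words, it is an affine function of the coefficients of $\prod_r(t-a_r)$.

Since $\pi_0=(\pi_\varepsilon+\pi_{-\varepsilon})/2$, we get
$$\varphi(m_0)+\Psi(0)=\tfrac12\big[\varphi(m_+)+\varphi(m_-)\big]+\tfrac12\big[\Psi(\varepsilon)+\Psi(-\varepsilon)\big].$$
Exponentiating and integrating yields
$$\exp\Big(\Psi(0)-\tfrac12\big[\Psi(\varepsilon)+\Psi(-\varepsilon)\big]\Big)=\int\sqrt{dM_{m_+}\,dM_{m_-}}\le1 .$$
This holds for all small $\varepsilon$, so (8) is nonnegative. By (F4), $\psi'$ is operator monotone.

**Sufficiency.** After tilting and rescaling $X$, assume $J=(-1,1)$. By (F4), up to an affine function,
$$\psi(t)=\int\psi_\lambda(t)\,w(d\lambda),\qquad \psi_\lambda(t)=-\frac{\log(1-\lambda t)+\lambda t}{\lambda^2},\quad\psi_0(t)=\frac{t^2}2 .$$

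First let $w$ consist of finitely many masses $w_\lambda$. Take independent variables $\Gamma_0\sim\mathcal N(w_0t,w_0)$ and, for $\lambda\neq0$, gamma variables $\Gamma_\lambda$ with shape $w_\lambda/\lambda^2$ and rate $1-\lambda t$. The sum $\Gamma_0+\sum_{\lambda\ne0}\lambda\Gamma_\lambda$ is sufficient for $t$. Up to an additive constant, it follows the exponential family with log-partition function $\psi$.

The vector $(\Gamma_0,(\log\Gamma_\lambda)_{\lambda\ne0})$ follows a location family with shift $(w_0t,(-\log(1-\lambda t))_{\lambda\ne0})$. Every finite subfamily is therefore equivalent to a location experiment.

Approximate a general $w$ weakly by finitely supported measures, keeping the affine part of $\psi$ fixed. The log-partition functions converge pointwise on $J$. Hence the laws converge weakly for each $t\in J$, and their likelihood ratios converge locally uniformly in $x$. Standard measures thus converge for each finite $F\subset J$, and Lemma C.1 gives extendability. Continuity in total variation covers the endpoints of $\Theta$.

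Theorem 3.6 gives the dichotomy. The floor applies to $Y=X$ because this target determines $h(X)$.

**Superlinear potentials.** Here $\psi'$ is real-analytic on all of $\mathbb R$. If it is operator monotone on $J$, the identity theorem shows that its continuation from (F4) agrees with $\psi'$ near the whole real axis. Reflection gives an entire function that is real on $\mathbb R$ and has nonnegative imaginary part above it. By Stieltjes inversion, the measure in its Nevanlinna representation vanishes, so the function is affine. Thus $\psi$ is quadratic and $P_i$ is Gaussian. Conversely, an increasing affine function is operator monotone. $\square$

### C.6 Proof of Theorem 3.10

The first claim follows from Lemma C.1 and Theorem 3.6. For the second, we reduce from (F5).

**From tilings to colorings.** From a Wang tile set, one can compute a doubly periodic plane graph that is 3-colorable exactly when the set tiles the plane. Write the matching rules as a periodic 3-CNF formula. Apply the usual reduction to 3-coloring cell by cell, with one palette triangle per cell and equality gadgets between neighboring palettes. Draw the result periodically and remove crossings with the crossover gadget of Garey et al. (1976).

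Let $d_0=(0,0)$, $d_1=(1,0)$ and $d_2=(0,1)$. Two points of $\mathbb Z^2$ are neighbors if they lie in a common triangle $u+\{d_0,d_1,d_2\}$. Enlarge the drawing and trace each vertex, together with its half-edges, on this lattice. The vertices become disjoint finite connected *regions*, and two regions contain neighboring points exactly when their vertices are adjacent. The pattern has some period $\ell\ge2$ in both coordinates.

A *symbol* is a position in $(\mathbb Z/\ell)^2$ together with a value. The value is one of three colors inside the regions and is blank elsewhere. A *tile at position $u$* is a triple $t=(t_0,t_1,t_2)$ of symbols at positions $u+d_a$, whose colors agree within a region and differ between regions. Proper colorings of the graph correspond to labelings of $\mathbb Z^2$ in which every triangle carries a tile. Color permutations act transitively on the tiles at each position.

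**The model.** Let $p$ be the law of a uniform tile at a uniform position. Assign distinct odd primes $w(\cdot)$ to the symbols. Choose them so that, of any two positions, one has all its primes at least four times as large as all those of the other. Set
$$p_a(t)=p(t)\,w(t_a)/C.$$
The normalizer $C$ does not depend on $a$, because $t_a$ has a uniform position and a uniform admissible value. Model (4) satisfies Assumption 3.3. Its experiment is equivalent to the product of $(p_a)$ with the location experiment of $X_1$.

**A coloring gives extensions.** Given a proper coloring, permute its colors uniformly at random, and choose an independent uniform $v\in\{0,\dots,\ell-1\}^2$. Let $c(m)$ be the random symbol at $v+\sum_am_ad_a$. For every $m$, the tile $(c(m+e_a))_a$ has law $p$. Let $M_m$ have density $w(c(m))/C$ on this probability space. These laws extend $(p_a)$ to every order. By Lemma C.1 and Theorem 3.6, the model collapses.

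**Extensions give a coloring.** Suppose the model collapses, and take an extension of order $k=3s$ with $s\ge2$. At almost every sample point, each $m\in S_{k-1}$ has a unique tile $t(m)$, at a position $u(m)$, such that
$$e^{\varphi(m+e_a)-\varphi(m+e_b)}=2^{r_{ab}(m)}\,\frac{w(t_a(m))}{w(t_b(m))}.\tag{9}$$
The integers $r_{ab}(m)$ come from $X_1$, and $|r_{10}(m)|=1$.

Fix $m\in S_{k-2}$ and write $t^a=t(m+e_a)$. Apply identity (1) to $\varphi_{ab}=\varphi(m+e_a+e_b)$. Unique factorization gives the equality of multisets
$$\{t^0_1,t^1_2,t^2_0\}=\{t^0_2,t^1_0,t^2_1\}.$$
Two entries of the same tile are never equal, which leaves two cases:

- (I) $t^a_b=t^b_a$ for all $a\ne b$.
- (II) $t^0_1=t^2_1$, $t^1_2=t^0_2$ and $t^2_0=t^1_0$.

Put $\chi(m)=1$ in case (I) and $\chi(m)=0$ in case (II). Comparing positions gives
$$u(m+e_a)-u(m+e_b)=\chi(m)(d_a-d_b).$$
Now let $m\in S_{k-3}$ and $\chi_a=\chi(m+e_a)$. Summing the position differences around the three points $m+e_a+e_b$, $a\neq b$, gives
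$$\chi_0(d_1-d_2)+\chi_1(d_2-d_0)+\chi_2(d_0-d_1)=0\pmod\ell .$$
Hence $\chi_0=\chi_1=\chi_2$. By connectedness, $\chi$ is constant on $S_{k-2}$.

If $\chi\equiv0$, then $u$ is constant. By (9) and the choice of primes, the ratio $e^{\varphi(m+e_1)-\varphi(m+e_0)}$ is then at least $2$ for all $m$, or at most $1/2$ for all $m$. On the first event, the density of $M_{(0,2s,s)}$ is at least $2^s$ times that of $M_{(s,s,s)}$. On the second, the same holds for $M_{(2s,0,s)}$. Therefore
$$M_{(s,s,s)}(\chi\equiv0)\le2^{1-s}<1 .$$

Some sample point thus has $\chi\equiv1$. At that point, (I) says that the tiles agree at shared corners, so they give a valid labeling of a lattice triangle of side $k$. Since $k$ is arbitrarily large, compactness yields a valid labeling of $\mathbb Z^2$.

Model (4) therefore collapses exactly when the Wang tiles can tile the plane, which is undecidable. $\square$
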